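# Gaussian Noise Is the Tractability Threshold for Statistical Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which payoff shocks make statistical equilibria of finite normal-form games computable. We treat the Statistical Equilibrium of Optimistic Beliefs (SE-OB) with marginal belief sets and the quantal response equilibrium (QRE) with independent shocks. In both models the answer depends on the upper tail of the shock and not on its scale, and the boundary is Gaussian.

Suppose the hazard rate of the shock grows like $s^{\alpha-1}$, and fix the number of players and the accuracy. For $\alpha\le2$, which includes probit, an approximate equilibrium of the associated smooth game can be found in randomized time polynomial in the number of actions $N$. For $\alpha>2$, the time needed is $\exp((\log N)^{2-2/\alpha\pm o(1)})$, where the lower bound assumes the randomized exponential time hypothesis for PPAD.

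The upper bounds rest on a property of stochastic fictitious play. In every $M$-player game with hazard rates of order $\beta$, a short run ends within $\delta$ of any prescribed equilibrium with probability $(\delta/(M\beta))^{O(M\beta^2)}$, whatever the number of actions. The factor $M\beta^2$ is optimal up to a logarithm, unconditionally.

## 1. Introduction

We ask when payoff noise makes equilibrium easy to compute. Finding a Nash equilibrium is PPAD-complete (Daskalakis, Goldberg and Papadimitriou, 2009; Chen, Deng and Teng, 2009), and this is one of the motivations for models of noisy play.

Gui and Taşkesen (2025) introduce SE-OB, in which a player knows the distribution of each action's payoff shock and resolves their unknown dependence optimistically. Any choice of marginals yields a smooth game, and they put forward tractability as a main attraction of the model. Their convergence guarantee, however, requires noise so large that the equilibrium is unique. It leaves open which marginals give a tractable equilibrium in general games.

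Consider sellers who each choose among $N$ product configurations, with a shock of scale $\gamma$ to the profit of each. When $N$ is large, the chosen configuration has a shock near the $1-1/N$ quantile. Behavior is therefore governed by the hazard rate $\beta$ at that quantile, which acts like the rationality parameter of a logit model. For exponential shocks, $\beta$ does not depend on $N$. For Gaussian shocks, $\beta\approx\sqrt{2\log N}/\gamma$. For lighter tails it grows faster.

We show that computing an equilibrium costs about $\exp(\beta^2)$. This is polynomial in $N$ up to the Gaussian case and superpolynomial beyond it. Thus any fixed Gaussian noise, however small, makes approximate equilibrium tractable. Under the hypothesis above, no fixed noise with density proportional to $\exp(-|s/\gamma|^{2.1})$ does so, however large.

Our contributions are the following.

(i) We prove that stochastic fictitious play comes close to *every* equilibrium, stable or not, with a probability that does not depend on the number of actions (Theorem 4.3). No condition is placed on the game.

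(ii) We deduce that the equilibrium set has metric entropy $O(M\beta^2\log(M\beta/\delta))$ at scale $\delta$. We give games in which it is $\Omega(M\beta^2)$ (Corollary 4.4 and Proposition 4.5).

(iii) We obtain algorithms whose exponent is quadratic in $\beta$ and only logarithmic in the accuracy (Theorem 4.6).

(iv) We classify shocks by their tails, with upper and lower bounds that meet at the Gaussian (Theorems 5.2 and 5.4). The uniform and Pareto specifications of Gui and Taşkesen are hard at every fixed noise level.

**Paper organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 analyzes fictitious play, Section 5 establishes the threshold, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

QRE is due to McKelvey and Palfrey (1995). The choice model behind marginal belief sets is that of Natarajan, Song and Teo (2009). Efficient algorithms for such equilibria have mostly relied on special structure, such as zero-sum payoffs (Cen, Wei and Chi, 2021), strong regularization (Gui and Taşkesen, 2025), or a suitable degree of risk aversion (Mazumdar, Panaganti and Shi, 2024). See also Wang (2026) on spectral thresholds for logit fixed points. Our results apply to games with exponentially many equilibria.

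For Nash equilibrium, Lipton, Markakis and Mehta (2003) enumerate small samples of play and obtain time $N^{O(\log N/\varepsilon^2)}$ for two players. Babichenko, Barman and Peretz (2017) improve the sampling argument for many players. Rubinstein (2016) proves a nearly matching conditional lower bound at constant accuracy, and Golowich (2026) treats vanishing accuracy. Our lower bounds combine the theorems of Rubinstein and of Chen, Deng and Teng with duplication of actions.

The closest work is Daskalakis, Golowich, Haghtalab and Shetty (2023), on equilibria against deviations that put mass at most $1/(\sigma N)$ on each action. For fixed $M$, they find such equilibria in time $N^{O(\log(1/\sigma)/\varepsilon^2)}$, and a weak version in randomized time about $(\sigma\varepsilon)^{-O(\log(1/\sigma)/\varepsilon^2)}$. With $\sigma=e^{-\beta}$, the latter bound foreshadows our quadratic exponent. Our Theorem 4.6(ii) borrows their plan of sampling and then solving a convex problem. As they show, their equilibria can be far from QRE. Moreover, matching choice probabilities calls for payoff accuracy about $\varepsilon/\beta$, at which their exponent is of order $\beta^4/\varepsilon^2$. Ours is $\beta^2\log(\beta/\varepsilon)$, and this difference determines the threshold.

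Stochastic fictitious play goes back to Fudenberg and Kreps (1993). Hofbauer and Sandholm (2002) prove its convergence in special classes of games, and Foster and Young (2003) use testing and restarts to learn equilibria. Our analysis bounds a cumulative relative entropy, as in universal coding (Clarke and Barron, 1990). The link between hazard rates and the curvature of an expected maximum is due to Abernethy, Lee and Tewari (2015). To our knowledge, the bound on fictitious play and the Gaussian threshold are new.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Delta_N$ for the simplex, $e_i$ for its vertices, $\mathrm{KL}$ for relative entropy, and $\bar F=1-F$. The distance between two profiles is $d(P,P')=\max_j\|p_j-p'_j\|_1$. Logarithms are natural.

## 3. Problem Setup

There are $M\ge2$ players, each with $N\ge2$ actions. Payoffs $u_j:[N]^M\to[0,1]$ are given as tables and extended multilinearly to profiles $P=(p_1,\dots,p_M)$. Let $U_j(P)=(u_j(e_i;P_{-j}))_{i\in[N]}$.

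### 3.1. Optimistic Responses

A belief set $\mathcal B$ is a set of laws of the shock $\xi\in\mathbb R^N$. Its optimistic value is
$$W(u)=\sup_{\mu\in\mathcal B}\mathbb E_\mu\max_i(u_i+\xi_i).$$
This function is convex and monotone, and $W(u+c\mathbf 1)=W(u)+c$. We consider belief sets for which $W$ is finite and differentiable, and call $R(u)=\nabla W(u)\in\Delta_N$ the *response*. An *equilibrium* is a profile with $p_j=R_j(U_j(P))$ for every $j$. One exists by Brouwer's theorem.

Throughout, marginal distribution functions $F_i$ are continuous, have finite mean, and are strictly increasing where their value lies in $(0,1)$. They define two belief sets.

The *independent belief set* contains only the product law. Then $R_i(u)$ is the probability that $i$ maximizes $u_i+\xi_i$, and equilibria are QRE.

The *marginal belief set* contains all couplings of the $F_i$. In this case
$$W(u)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_i\mathbb E(u_i+\xi_i-\lambda)^+\Big\},\qquad R_i(u)=\bar F_i(\lambda-u_i),\tag{1}$$
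where the minimizing $\lambda$ solves $\sum_i\bar F_i(\lambda-u_i)=1$. Equilibria are exactly the SE-OB. These facts are the Lagrangian form of Natarajan, Song and Teo (2009, Theorem 1) and Gui and Taşkesen (2025, Theorem 4.9).

### 3.2. Approximate Equilibria

Define
$$\psi(p)=\inf_v\{W(v)-\langle p,v\rangle\},\qquad \operatorname{reg}(p;u)=W(u)-\langle p,u\rangle-\psi(p).$$
The regret is nonnegative and vanishes at $p=R(u)$. It is the gain from deviating in the *smooth game*, whose payoffs are $u_j(P)+\psi_j(p_j)$. For marginal belief sets, $\psi(p)=\sum_i\int_{1-p_i}^1F_i^{-1}$, so this is the smooth game of Gui and Taşkesen.

**Definition 3.1.** Let $\varepsilon\in(0,1/2]$. A profile $P$ is

- a *payoff $\varepsilon$-equilibrium* if $\operatorname{reg}_j(p_j;U_j(P))\le\varepsilon$ for all $j$;
- a *response $\varepsilon$-equilibrium* if $\|p_j-R_j(U_j(P))\|_1\le\varepsilon$ for all $j$.

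Our upper bounds count real arithmetic, random draws, and evaluations of values and responses. Remark B.1 discusses finite precision. Our algorithms check their output, so only their running time is random.

## 4. Fictitious Play under Optimistic Beliefs

### 4.1. Responsiveness

We measure a belief set by comparing it with the logit model.

**Definition 4.1.** A belief set is *$\beta$-responsive* if, for all $u,z\in\mathbb R^N$,
$$W(u+z)-W(u)\le\frac1\beta\log\sum_iR_i(u)e^{\beta z_i}.\tag{2}$$

The logit model, $W(u)=\beta^{-1}\log\sum_ie^{\beta u_i}$, satisfies (2) with equality. The right side is nondecreasing in $\beta$, so we take $\beta$ to be a positive integer.

**Proposition 4.2.** Suppose every $F_i$ has a density $f_i$ with hazard rate $f_i/\bar F_i\le b$. Then the marginal belief set is $b$-responsive, and the independent belief set is $2b$-responsive.

### 4.2. Reaching Every Equilibrium

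In the following dynamics, a player needs only her own payoffs and the observed actions.

**Algorithm 1** (stochastic fictitious play). Set $V_j^0=0$. For $t=1,\dots,T$:

1. Each player $j$ independently draws an action $a_j^t$ from $R_j(V_j^{t-1})$.
2. Let $\hat p_j^t$ be the empirical distribution of $a_j^1,\dots,a_j^t$, let $\hat P^t=(\hat p_j^t)_j$, and set $V_j^t=U_j(\hat P^t)$.

Return $P^T=(R_j(V_j^T))_j$.

**Theorem 4.3.** Suppose all belief sets are $\beta$-responsive. Let $\delta\in(0,1/2]$ and $T=\lceil M\beta^2/\delta^2\rceil$. For every game and every equilibrium $P^*$,
$$\Pr\big(d(P^T,P^*)\le\delta\big)\ \ge\ \rho:=\Big(\frac{\delta}{M\beta}\Big)^{5M\beta^2}.$$

The idea is as follows. If the first $t$ rounds were drawn from $P^*$, each player's next response would be within relative entropy $\beta^2/(8t)$ of her equilibrium strategy, on average. These errors form a harmonic sum. A history that imitates $P^*$ therefore costs only $O(M\beta^2\log T)$ in relative entropy, even if $P^*$ repels the dynamics.

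**Corollary 4.4.** In the setting of Theorem 4.3, the equilibrium set is covered by at most $1/\rho$ balls of radius $2\delta$. With probability at least $1/2$, the outputs of $\lceil\rho^{-1}\log(2/\rho)\rceil$ independent runs come within $3\delta$ of all equilibria simultaneously.

No sampling procedure can improve the factor $M\beta^2$ by more than a logarithm.

**Proposition 4.5.** Let $M$ be even and let $\beta$ be a multiple of $4$. There is an $M$-player game with at least $\exp(M\beta^2/256)$ logit equilibria of parameter $\beta$ at pairwise distance greater than $2/5$.

### 4.3. Computation

**Theorem 4.6.** Suppose all belief sets are $\beta$-responsive. Then

(i) a response $\varepsilon$-equilibrium can be computed in expected time $\operatorname{poly}(N^M)\,(M\beta/\varepsilon)^{O(M\beta^2)}$;

(ii) a payoff $\varepsilon$-equilibrium can be computed in expected time $\operatorname{poly}(N^M)\,(M/\varepsilon)^{O(M\beta^2)}$.

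The implied constants are absolute.

Part (i) restarts Algorithm 1 until its output passes the test. Part (ii) removes $\beta$ from the base, which is what the Gaussian case requires. It stops the run at a time linear in $\beta$, when the responses may still be far from equilibrium, and repairs them one player at a time.

## 5. The Gaussian Threshold

In this section all marginals equal a fixed distribution $F$. Each player has either the marginal or the independent belief set.

**Definition 5.1.** The distribution $F$ has *tail index* $\alpha\ge1$ if $\bar F>0$ everywhere, $F$ has a bounded density, and there are $c,C>0$ and $s_0\ge1$ such that its hazard rate $h$ satisfies
$$c\,s^{\alpha-1}\le h(s)\le C\,s^{\alpha-1}\qquad\text{for all }s\ge s_0.$$

Exponential, logistic and Gumbel laws have index $1$. Gaussian laws have index $2$. A density proportional to $\exp(-|s/\gamma|^\alpha)$ has index $\alpha$. Location and scale do not affect the index.

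**Theorem 5.2.** Let $F$ have tail index $\alpha$, and put $L=\log(N/\varepsilon)$. A payoff $\varepsilon$-equilibrium can be computed in expected time
$$\operatorname{poly}(N^M)\exp\big(O(ML^{2-2/\alpha}\log(M/\varepsilon))\big),$$
and a response $\varepsilon$-equilibrium in expected time
$$\operatorname{poly}(N^M)\exp\big(O(ML^{2-2/\alpha}\log(ML/\varepsilon))\big).$$
The constants depend only on $F$.

For the lower bounds we use the randomized form of the exponential time hypothesis for PPAD.

**Assumption 5.3.** For no $\delta>0$ can a bounded-error randomized algorithm solve End-of-Line instances of size $m$ in time $2^{O(m^{1-\delta})}$.

**Theorem 5.4.** There is an absolute constant $\varepsilon_1>0$ for which the following statements hold, for two players and for either notion of approximation. Parts (i)–(iii) assume Assumption 5.3, concern randomized algorithms, and hold for every $\delta>0$.

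(i) If $F$ has tail index $\alpha>2$, no algorithm finds an $\varepsilon_1$-equilibrium in time $\operatorname{poly}(N)\exp((\log N)^{2-2/\alpha-\delta})$.

(ii) If the support of $F$ has a finite upper endpoint $\bar s$, no algorithm finds an $\varepsilon_1$-equilibrium in time $\operatorname{poly}(N)\exp((\log N)^{2-\delta})$.

(iii) For the logit model with $\beta$ part of the input, no algorithm finds an $\varepsilon_1$-equilibrium in time $\operatorname{poly}(N)\exp(\beta^{2-\delta})$.

(iv) If the endpoint $\bar s$ is finite and $\bar F(\bar s-t)\ge ct^r$ for some $c,r>0$ and all small $t>0$, then finding a $(1/N)$-equilibrium is PPAD-hard.

Adding dummy players extends these bounds to every fixed $M$. The two theorems give the following classification.

**Corollary 5.5.** Fix $M$, an accuracy $\varepsilon\le\varepsilon_1$, and $F$ with tail index $\alpha$. Under Assumption 5.3, payoff $\varepsilon$-equilibria can be computed in randomized polynomial time if and only if $\alpha\le2$. More precisely:

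| Tail index | Payoff $\varepsilon$-equilibrium | Response $\varepsilon$-equilibrium |
|---|---|---|
| $\alpha<2$ | polynomial | polynomial |
| $\alpha=2$ | polynomial | at most $N^{O(\log\log N)}$ |
| $\alpha>2$ | $\exp((\log N)^{2-2/\alpha\pm o(1)})$ | $\exp((\log N)^{2-2/\alpha\pm o(1)})$ |

The uniform (sparsemax) and Pareto marginals of Gui and Taşkesen, with any fixed parameters, fall under parts (ii) and (iv) of Theorem 5.4. This is consistent with their positive statement on sparsemax, in which the width of the noise grows linearly with $N$.

## 6. Concluding Remarks and Limitations

The cost of computing a statistical equilibrium is governed by one quantity: the square of the hazard rate at the quantile where choices are decided. The same quantity bounds the metric entropy of the equilibrium set and the cost of reaching any given equilibrium by fictitious play. It is of order $\log N$ exactly for tails of Gaussian type.

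**Limitations and directions.** At $\alpha=2$ we obtain polynomial time only for payoff approximation. We do not know whether the factor $\log\log N$ in the exponent is necessary for response approximation. Our algorithms are randomized, and the running-time lower bounds are conditional. Finally, Algorithm 1 assumes that actions are observed, and we make no claim about learning from realized payoffs alone.

# Appendix

We use three standard facts.

- *Hoeffding's lemma:* if $X$ lies in an interval of length $\ell$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2\ell^2/8}$.
- *Pinsker's inequality:* $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$.
- *Gibbs' formula:* $\mathrm{KL}(p\|q)=\sup_z\{\langle p,z\rangle-\log\sum_iq_ie^{z_i}\}$.

## Appendix A. Proofs of the results in Section 4

### A.1. Proof of Proposition 4.2

The function $\log\bar F_i$ is nonincreasing and $b$-Lipschitz. Hence $\bar F_i(s-\tau)\le e^{b\tau}\bar F_i(s)$ for $\tau\ge0$, and the reverse inequality holds for $\tau\le0$. Integrating gives, for all real $s,t$,
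$$\mathbb E(\xi_i+t-s)^+-\mathbb E(\xi_i-s)^+=\int_0^t\bar F_i(s-\tau)\,d\tau\le\bar F_i(s)\frac{e^{bt}-1}{b}.\tag{3}$$

It suffices to prove, for all $u,z$,
$$W(u+z)-W(u)\le\frac1\beta\sum_iR_i(u)(e^{\beta z_i}-1),\tag{4}$$
with $\beta=b$ and $\beta=2b$ respectively. Indeed, let $c$ be the right side of (2). Applying (4) to $z-c\mathbf 1$ makes the right side of (4) zero, which gives (2).

*Marginal belief set.* Bound $W(u+z)$ using the $\lambda$ that is optimal for $u$ in (1). Then (3), with $s=\lambda-u_i$ and $t=z_i$, gives (4).

*Independent belief set.* Put $X=u+\xi$ and $Y_i=\max_{k\ne i}X_k$. We have $\max(X+te_i)=Y_i+(X_i+t-Y_i)^+$. Conditioning on $Y_i$ and applying (3) gives
$$W(u+te_i)-W(u)\le R_i(u)\frac{e^{bt}-1}{b}.$$
If $z\ge0$ or $z\le0$, then almost surely
$$\max(X+z)-\max X\le\sum_i\big[\max(X+z_ie_i)-\max X\big].$$
For $z\ge0$, all terms are nonnegative, and the term of a maximizer of $X+z$ is at least the left side. For $z\le0$, only the term of the unique maximizer of $X$ can be nonzero, and it is at least the left side. So (4) holds with $\beta=b$ for such $z$.

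A general $z$ is the midpoint of $2\max(z,0)$ and $2\min(z,0)$. Convexity of $W$ then gives (4) with $\beta=2b$. ∎

### A.2. Two lemmas

Write $D(v,u)=W(v)-W(u)-\langle R(u),v-u\rangle$.

**Lemma A.1.** Suppose the belief set is $\beta$-responsive. Let $p=R(u)$, $q=R(v)$ and $r=\|u-v\|_\infty$. Then
$$\mathrm{KL}(p\|q)\le\beta D(v,u)\le\log\sum_ip_ie^{\beta(v_i-u_i)}-\beta\langle p,v-u\rangle\le\min\{2\beta r,\ \beta^2r^2/2\}.$$
In particular, $\|p-q\|_1\le\beta r$.

*Proof.* For every $z$, convexity at $u$ and (2) at $v$ give
$$W(u)+\langle p,v+z-u\rangle\le W(v+z)\le W(v)+\beta^{-1}\log\sum_iq_ie^{\beta z_i}.$$
Thus $\langle p,\beta z\rangle-\log\sum_iq_ie^{\beta z_i}\le\beta D(v,u)$. Gibbs' formula yields the first inequality, and the second is (2). The bound $2\beta r$ is immediate, and $\beta^2r^2/2$ is Hoeffding's lemma. The last claim follows from Pinsker's inequality. ∎

Fix an equilibrium $P^*$ and write $U_j^*=U_j(P^*)$. We compare two laws on histories $(a_j^t)_{j\le M,\,t\le T}$. Let $\mathbb Q$ be the law under Algorithm 1. Let $\mathbb P_*$ be the law under which all $a_j^t$ are independent and $a_j^t\sim p_j^*$. Under both laws, $\hat P^t$ and $V_j^t$ are the same functions of the history.

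**Lemma A.2.** Suppose all belief sets are $\beta$-responsive.

(a) Let $J\subseteq[M]$, and extend $g:[N]^J\to[0,1]$ multilinearly. For $t\ge1$, the variable $Z=g(\hat P_J^t)-g(P_J^*)$ satisfies $\mathbb E_*Z=0$ and $\mathbb E_*e^{sZ}\le e^{s^2/(8t)}$ for all real $s$.

(b) For $t\ge1$, we have $\mathbb E_*\mathrm{KL}(p_j^*\|R_j(V_j^t))\le\beta^2/(8t)$.

(c) If $T\ge\beta$ and $\mathbb P_*(G)\ge1/2$, then $\mathbb Q(G)\ge e^{-5M\beta^2}(\beta/T)^{M\beta^2/4}$.

*Proof.* (a) We use the averaging device of Hoeffding (1963) for U-statistics. For a vector of shifts $(k_j)_{j\in J}\in(\mathbb Z/t\mathbb Z)^J$, consider
$$\frac1t\sum_{\tau=1}^tg\big((a_j^{\tau+k_j})_{j\in J}\big),$$
with time indices read modulo $t$. Under $\mathbb P_*$, this is an average of $t$ independent $[0,1]$-valued variables with mean $g(P_J^*)$. After centering, it satisfies both claims by Hoeffding's lemma. Its average over all shifts is $g(\hat P_J^t)$, so Jensen's inequality proves (a).

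(b) Apply Lemma A.1 with $u=U_j^*$ and $v=V_j^t$, and take expectations. By (a), the linear term has mean zero. By Jensen's inequality and (a), the logarithm has mean at most $\beta^2/(8t)$.

(c) By the chain rule for relative entropy,
$$K:=\mathrm{KL}(\mathbb P_*\|\mathbb Q)=\sum_{t=0}^{T-1}\sum_j\mathbb E_*\mathrm{KL}(p_j^*\|R_j(V_j^t)).$$
For $t<\beta$, bound each term by $2\beta$ using Lemma A.1. For $t\ge\beta$, use (b). This gives
$$K\le M\beta^2\Big(\frac{17}8+\frac18\log\frac T\beta\Big).$$
Data processing for the indicator of $G$ gives
$$K\ge\mathbb P_*(G)\log\frac1{\mathbb Q(G)}-\log2,$$
so $\mathbb Q(G)\ge\frac14e^{-2K}$. Since $M\beta^2\ge2$, we have $\frac14\ge e^{-3M\beta^2/4}$, and (c) follows. ∎

### A.3. Proofs of Theorem 4.3 and Corollary 4.4

By Lemma A.2(b),
$$\mathbb E_*\sum_j\mathrm{KL}(p_j^*\|R_j(V_j^T))\le\delta^2/8.$$
Markov's and Pinsker's inequalities give $\mathbb P_*(d(P^T,P^*)\le\delta)\ge1/2$. Now apply Lemma A.2(c). We have $T/\beta\le(M\beta/\delta)^2$ and $e^5\le4^4\le(M\beta/\delta)^4$, so the $\mathbb Q$-probability is at least $\rho$. This proves the theorem.

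For the corollary, take a maximal family of equilibria at pairwise distance greater than $2\delta$. The events that $P^T$ is within $\delta$ of the different members are disjoint, so the family has at most $1/\rho$ members. By maximality, every equilibrium is within $2\delta$ of a member. Each member is missed by all the runs with probability at most $\rho/2$, and a union bound finishes the proof. ∎

### A.4. Proof of Proposition 4.5

We use a row-and-column game of the kind familiar from birthday repetition (Aaronson, Impagliazzo and Moshkovitz, 2014). Let $m=\beta/4$. Player 1 chooses $(r,s)\in[m]\times\{\pm1\}^m$, and player 2 chooses $(c,s')$ in the same set. Both receive $(1+s_cs'_r)/2$.

Since $\tanh1.8>0.9$, there is $\theta\in(0.9,1)$ with $\theta=\tanh2\theta$. For $\sigma\in\{\pm1\}^{m\times m}$, define two strategies:

- Under $p^\sigma$, the row $r$ is uniform and, given $r$, the $s_c$ are independent with means $\theta\sigma_{rc}$.
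- Under $q^\sigma$, the column $c$ is uniform and, given $c$, the $s'_r$ are independent with means $\theta\sigma_{rc}$.

Against $q^\sigma$, the payoff of $(r,s)$ multiplied by $\beta$ is a constant plus $2\theta\sum_c\sigma_{rc}s_c$. The logit response therefore has uniform $r$ and conditionally independent signs with means $\sigma_{rc}\tanh2\theta$. So it equals $p^\sigma$. By symmetry, $(p^\sigma,q^\sigma)$ is an equilibrium.

Suppose $\sigma$ and $\sigma'$ differ in at least $m^2/4$ entries. Testing against the function
$$\frac1{2m}\sum_cs_c(\sigma_{rc}-\sigma'_{rc})\in[-1,1]$$
gives $\|p^\sigma-p^{\sigma'}\|_1\ge\theta/2>2/5$.

By Hoeffding's inequality, a Hamming ball of radius $m^2/4$ contains at most a fraction $e^{-m^2/8}$ of all sign matrices. Greedy selection thus yields at least $e^{\beta^2/128}$ separated equilibria. Let $M/2$ disjoint pairs of players play this game. ∎

### A.5. Proof of Theorem 4.6(i)

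Run Algorithm 1 as in Theorem 4.3, with $\delta=\varepsilon/(M\beta)$, until the output $P$ is a response $\varepsilon$-equilibrium. If $d(P,P^*)\le\delta$, multilinearity gives $\|U_j(P)-U_j^*\|_\infty\le(M-1)\delta$. By Lemma A.1,
$$\|p_j-R_j(U_j(P))\|_1\le\delta+\beta(M-1)\delta\le\varepsilon.$$
The expected number of runs is therefore at most $(M\beta/\varepsilon)^{10M\beta^2}$. Each takes time polynomial in $N^M$, $\beta$ and $1/\varepsilon$. ∎

### A.6. Proof of Theorem 4.6(ii)

Put $\eta=\varepsilon/(12M)$ and $T=\lceil3M\beta/\eta^2\rceil$. Run Algorithm 1, and abbreviate $\hat P=\hat P^T$ and $V_j=V_j^T$. Let
$$r_j=R_j(0),\qquad S_j=\{q\in\Delta_N:\mathrm{KL}(q\|r_j)\le4\beta\}.$$
By Lemma A.1, $R_j(v)\in S_j$ whenever $\|v\|_\infty\le2$. In particular, $p_j^*\in S_j$.

*Step 1: a good event.* Let $G$ be the event that, for all $k\in[M]$ and all $j\in\{0,\dots,M\}$, with $I=[j]\cup\{k\}$,
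$$|u_k(q_I,\hat P_{-I})-u_k(q_I,P^*_{-I})|\le\eta\qquad\text{for all }q_I\in\prod_{l\in I}S_l.\tag{5}$$

Fix $j$ and $k$. Let $E(a_I)$ be the difference inside the absolute value at a pure profile $a_I$. Put $s=4T\eta$ and
$$X=\mathbb E_{a_I\sim\otimes_{l\in I}r_l}\big[e^{sE(a_I)}+e^{-sE(a_I)}\big].$$
Lemma A.2(a) gives $\mathbb E_*X\le2e^{s^2/(8T)}$. By Markov's inequality and a union bound, with $\mathbb P_*$-probability at least $1/2$, all $M(M+1)$ such variables satisfy
$$\log X\le\log(4M(M+1))+\frac{s^2}{8T}\le2M+\frac{s^2}{8T}.$$
The product of the $q_l$ has relative entropy at most $4M\beta$ with respect to the product of the $r_l$. By Gibbs' formula, the left side of (5) is then at most
$$\frac{4M\beta+\log X}{s}\le\frac{6M\beta}{4T\eta}+\frac\eta2\le\eta.$$
So $\mathbb P_*(G)\ge1/2$. Since $T/\beta\le4M/\eta^2$, Lemma A.2(c) gives $\mathbb Q(G)\ge(M/\varepsilon)^{-O(M\beta^2)}$.

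*Step 2: the repair.* We construct $p_1,\dots,p_M$ in order. Suppose $p_l\in S_l$ has been constructed for each $l<j$. For $k\ne j$ and $q\in S_k$, define $y^{k,q}\in[0,1]^N$ as follows. Its $i$th entry is player $k$'s payoff when $j$ plays $i$, player $k$ plays $q$, the other players $l<j$ play $p_l$, and the other players $l>j$ play $\hat p_l$. Let
$$Z_j=\operatorname{conv}\{\pm y^{k,q}:k\ne j,\ q\in S_k\}\subseteq[-1,1]^N.$$

We apply the Frank–Wolfe (1956) method to $\varphi(z)=W_j(V_j-z)+\langle\hat p_j,z\rangle$ on $Z_j$. Start at $z=0$ and repeat:

1. Set $p=R_j(V_j-z)$, and find $z'\in Z_j$ maximizing $\langle p-\hat p_j,z'\rangle$ to within $\eta$.
2. If $\langle p-\hat p_j,z'-z\rangle\le\eta$, stop and set $p_j=p$. Otherwise replace $z$ by $z+\omega(z'-z)$, where $\omega=\eta/(4\beta)$.

The linear subproblem reduces to $2(M-1)$ problems of the form $\max_{q\in S_k}\langle q,c\rangle$ with $\|c\|_\infty\le1$. Each is solved to within $\eta$ by bisection over the tilts $q_i\propto r_{k,i}e^{\theta c_i}$ with $0\le\theta\le4\beta/\eta$, since these maximize $\theta\langle q,c\rangle-\mathrm{KL}(q\|r_k)$.

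By Lemma A.1, each update lowers $\varphi$ by at least $\omega\eta-2\beta\omega^2=\eta^2/(8\beta)$. Since $|\varphi(z)-\varphi(0)|\le2$, there are at most $16\beta/\eta^2$ updates. At termination, $p_j\in S_j$ and
$$\Lambda_j:=\max_{z''\in Z_j}\langle p_j-\hat p_j,z''\rangle\le\langle p_j-\hat p_j,z\rangle+2\eta.\tag{6}$$

*Step 3: the repair succeeds on $G$.* By (5) with $I=\{j\}$, we have $|\langle q,V_j-U_j^*\rangle|\le\eta$ for all $q\in S_j$. By convexity of $W_j$,
$$\operatorname{reg}_j(p_j^*;V_j)=D_j(V_j,U_j^*)\le\langle R_j(V_j)-p_j^*,\,V_j-U_j^*\rangle\le2\eta.$$

Next, apply (5) to $\langle p_j^*,y^{k,q}\rangle$ with $I=[j]\cup\{k\}$, and to $\langle\hat p_j,y^{k,q}\rangle$ with $I=[j-1]\cup\{k\}$. Both are within $\eta$ of the same number: player $k$'s payoff when she plays $q$, the other players $l<j$ play $p_l$, and the rest follow $P^*$. Hence $\langle p_j^*-\hat p_j,z\rangle\le2\eta$ on $Z_j$.

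Since $p_j=R_j(V_j-z)$ maximizes $\langle p,V_j-z\rangle+\psi_j(p)$, we have
$$\operatorname{reg}_j(p_j;V_j)+\langle p_j-\hat p_j,z\rangle\le\operatorname{reg}_j(p_j^*;V_j)+\langle p_j^*-\hat p_j,z\rangle\le4\eta.$$
Together with (6), this gives $\operatorname{reg}_j(p_j;V_j)+\Lambda_j\le6\eta$. Both terms are nonnegative, so each is at most $6\eta$.

Now pass from $\hat P$ to $P=(p_1,\dots,p_M)$ by changing one player at a time, in order. For $q\in S_k$, changing player $j\ne k$ alters $\langle q,U_k\rangle$ by $\langle p_j-\hat p_j,y^{k,q}\rangle$, which is at most $\Lambda_j$ in absolute value. Thus
$$|\langle q,U_k(P)-V_k\rangle|\le6(M-1)\eta\qquad\text{for all }q\in S_k.$$
Both $p_k$ and $R_k(U_k(P))$ lie in $S_k$. By convexity of $W_k$,
$$\operatorname{reg}_k(p_k;U_k(P))\le\operatorname{reg}_k(p_k;V_k)+\langle R_k(U_k(P))-p_k,\,U_k(P)-V_k\rangle\le12M\eta=\varepsilon.$$

Finally, the output can be tested. Each $p_k$ equals $R_k(v)$ for a known $v$, so its regret is $D_k(U_k(P),v)$. Repeating until the test passes gives the stated time. ∎

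## Appendix B. Proofs of the results in Section 5

For real $k>1$, let $x_k$ be defined by $\bar F(x_k)=1/k$. If $F$ has tail index $\alpha$, integrating the hazard rate gives $-\log\bar F(s)=\Theta(s^\alpha)$ as $s\to\infty$. Hence
$$x_k=\Theta\big((\log k)^{1/\alpha}\big)\qquad\text{as }k\to\infty.\tag{7}$$

### B.1. Proof of Theorem 5.2

We replace the far tail of $F$ by an exponential one. Let $\pi=c_1\varepsilon/N$ and $x=x_{1/\pi}$. Here $c_1>0$ depends only on $F$ and is small enough that $x\ge s_0$.

For a shock $\xi_i\sim F$, put $\xi_i^\circ=\xi_i$ if $\xi_i\le x$. Otherwise let $\xi_i^\circ$ be $x$ plus an independent standard exponential variable. Denote its law by $F^\circ$, and mark the corresponding objects with a circle.

The hazard rate of $F$ is bounded on $(-\infty,s_0]$. By (7), the hazard rate of $F^\circ$ is therefore $O(L^{1-1/\alpha})$ everywhere. By Proposition 4.2, both modified belief sets are $\beta$-responsive with $\beta=O(L^{1-1/\alpha})$.

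*Regrets change little.* Since $h\ge c$ beyond $x$, we have $\mathbb E|\xi_i-\xi_i^\circ|\le\pi(1+1/c)$. Consequently
$$\sup_u|W(u)-W^\circ(u)|\le N\pi(1+1/c).$$
This follows from the coupling for independent shocks, and from (1) for marginal belief sets. The same bound holds for $|\psi-\psi^\circ|$, so regrets differ by at most $2N\pi(1+1/c)$.

*Responses change little.* We claim $\|R(u)-R^\circ(u)\|_1\le2N\pi$. For independent shocks, this holds because the two shock vectors differ with probability at most $N\pi$.

For marginal belief sets, note that $|\bar F-\bar F^\circ|\le\pi$. Replacing $F$ by $F^\circ$ in (1), with $\lambda$ held fixed, moves the vector by at most $N\pi$ in $\ell_1$. Readjusting $\lambda$ moves all coordinates in the same direction until they sum to one, which costs at most another $N\pi$.

Choose $c_1$ so that both errors are at most $\varepsilon/2$. Then apply Theorem 4.6 to the modified model with accuracy $\varepsilon/2$. ∎

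**Remark B.1** (finite precision). Suppose $W^\circ$ and $R^\circ$ can be evaluated with error $\zeta$ in time $\operatorname{poly}(N/\zeta)$. For the examples following Definition 5.1, bisection and one-dimensional quadrature achieve this. Sampling with $\ell_1$ error $\zeta$ changes the law of a history by at most $MT\zeta$ in total variation. The remaining steps tolerate inverse-polynomial errors once $\varepsilon$ is halved; note that $R^\circ(0)$ is uniform. Taking $\zeta$ to be the success probability of a run divided by a large polynomial gives the same bounds on a Turing machine.

### B.2. Proof of Theorem 5.4

Call $\max_iu_i-\langle p,u\rangle$ the *Nash regret* of $p$ at $u$. An $\varepsilon$-Nash equilibrium is a profile in which every player's Nash regret is at most $\varepsilon$. We use two known results on $n\times n$ games with payoffs in $[0,1]$.

- Rubinstein (2016, Theorem 1.2 and Section 1.1) deterministically reduces End-of-Line instances of size $m$ to finding $\varepsilon_0$-Nash equilibria with $n=2^{m^{1/2+o(1)}}$, for an absolute $\varepsilon_0\in(0,1)$. Under Assumption 5.3, the latter problem cannot be solved in randomized time $\exp(O((\log n)^{2-\delta'}))$ for any $\delta'>0$.
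- Chen, Deng and Teng (2009) show that finding an $n^{-c_0}$-Nash equilibrium is PPAD-hard for a constant $c_0>0$.

Set $\varepsilon_1=\varepsilon_0/2$. Given an $n\times n$ game and an integer $k\ge2$, replace every action by $nk$ identical copies, so that $N=n^2k$. A profile of the large game induces a profile of the small one by adding up the probabilities of copies. This leaves Nash regrets unchanged.

**Lemma B.2.** Let $\xi_1\sim F$ and put
$$\Gamma=W(0)-x_k+(|x_k|+\mathbb E|\xi_1|)\,e^{1-n},$$
where $W$ is a player's value in the large game. In a payoff or response $\varepsilon$-equilibrium of the large game, her Nash regret is at most $\varepsilon+\Gamma$.

*Proof.* Let $u\in[0,1]^N$ be constant on copies. Both belief sets contain the product law. Restricting the maximum to the copies of a best action gives
$$W(u)\ge\max_iu_i+\mathbb EY,$$
where $Y$ is the maximum of independent draws $\xi_1,\dots,\xi_{nk}$ from $F$. Moreover,
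$$\mathbb E(x_k-Y)^+\le\mathbb E(x_k-\xi_1)^+\,(1-1/k)^{nk-1}\le(|x_k|+\mathbb E|\xi_1|)\,e^{1-n}.$$
Also $\psi(p)\le W(0)$ by definition. Combining these bounds,
$$\max_iu_i-\langle p,u\rangle\le\operatorname{reg}(p;u)+\Gamma.$$
This proves the payoff case. It also shows that $R(u)$ has Nash regret at most $\Gamma$. Changing a strategy by $\varepsilon$ in $\ell_1$ changes its Nash regret by at most $\varepsilon$, which proves the response case. ∎

*Part (i).* Let $b=\inf_{s\ge x_k}h(s)$. Under any coupling,
$$W(0)\le x_N+N\,\mathbb E(\xi_1-x_N)^+\le x_N+1/b.$$
Also $b(x_N-x_k)\le\log(N/k)=2\log n$. Therefore
$$\Gamma\le\frac{1+2\log n}{b}+(|x_k|+\mathbb E|\xi_1|)\,e^{1-n}.$$

Since $\alpha>2$, we can choose a rational $\kappa$ with
$$\frac{\alpha}{\alpha-1}<\kappa<2,\qquad\kappa\Big(2-\frac2\alpha-\delta\Big)<2.$$
Take $k$ with $\log k=\Theta((\log n)^\kappa)$. By (7), $b=\Omega((\log n)^{\kappa(1-1/\alpha)})$, and this exponent exceeds $1$. Also $x_k$ is polylogarithmic in $n$. Hence $\Gamma\le\varepsilon_1$ for large $n$.

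We have $\log N=O((\log n)^\kappa)$. An algorithm as in (i) would thus find an $\varepsilon_0$-Nash equilibrium in time $\exp(O((\log n)^{2-\delta'}))$ for some $\delta'>0$, including the time to write down the large game. This contradicts Assumption 5.3.

*Parts (ii) and (iv).* Here $W(0)\le\bar s$ and $x_k\uparrow\bar s$. Thus $\Gamma\le\bar s-x_k+O(e^{-n})$, uniformly in $k$.

For (ii), a sufficiently large constant $k$ gives $\Gamma\le\varepsilon_1$ for large $n$, with $N=O(n^2)$. Rubinstein's bound applies.

For (iv), we have $\bar s-x_k\le(ck)^{-1/r}$ for large $k$. Taking $k$ to be a sufficiently large fixed power of $n$ gives $\Gamma+1/N\le n^{-c_0}$ for large $n$. This is a polynomial reduction from the problem of Chen, Deng and Teng.

*Part (iii).* No copies are needed. In the logit model with $n$ actions, $W(u)\ge\max_iu_i$ and $\psi\le W(0)=(\log n)/\beta$. As in Lemma B.2, an $\varepsilon_1$-equilibrium of either kind has Nash regret at most $\varepsilon_1+(\log n)/\beta$. Taking $\beta=\lceil(\log n)/\varepsilon_1\rceil$ and applying Rubinstein's bound completes the proof. ∎

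### B.3. Proof of Corollary 5.5

For fixed $M$ and $\varepsilon$, the exponents in Theorem 5.2 are $O((\log N)^{2-2/\alpha})$ and $O((\log N)^{2-2/\alpha}\log\log N)$. The first is $O(\log N)$ when $\alpha\le2$, and the second is $o(\log N)$ when $\alpha<2$. When $\alpha>2$, we have $2-2/\alpha>1$, and Theorem 5.4(i) gives the matching superpolynomial lower bound. ∎
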